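\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\algnewcommand\Input{\item[\bf Input:] }

\title{Convex optimization with a coarse membership oracle: Gaussian annealing and a subcubic complexity bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a linear function over a convex body in $\R^n$ to relative accuracy $\varepsilon$, using a membership oracle whose answers are arbitrary in a boundary layer of relative width $\eta\varepsilon$. Up to logarithmic factors, polynomially many calls suffice if and only if $\eta\le 1/n$. In this range we prove that $O^*(n^2+n^3\eta^{2/3})$ calls are enough. This is never more than $O^*(n^{7/3})$, whereas simulated annealing with hit-and-run gives $O^*(n^{4.5})$, and it is optimal up to logarithmic factors for $\eta\le n^{-3/2}$. The bound counts oracle calls only. We also give an annealing algorithm that runs in polynomial time and makes $O^*(n^3)$ calls in the whole range.
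\end{abstract}

\noindent{\bf Keywords:} Simulated annealing, convex optimization, weak membership oracle, approximately convex functions, oracle complexity

\section{Introduction}
Consider a convex body $K\subseteq\R^n$, $n\ge2$, with $rB\subseteq K\subseteq RB$, where $B$ is the unit ball of the Euclidean norm $|\cdot|$. Given a unit vector $c$ and a membership oracle for $K$, we want to solve
\begin{equation}\label{eq:main}
\min_{x\in K}\ip{c}{x}.
\end{equation}
For $\varepsilon\in(0,\frac12]$, an \emph{$\varepsilon$-solution} is a point of $K$ whose objective value is at most $1-\varepsilon$ times the (negative) optimal value. Its absolute error is at most $\varepsilon R$. The notation $O^*$ hides powers of $\ln(nR/(r\varepsilon p))$, where $p$ is the failure probability.

Kalai and Vempala \cite{KV} solve \eqref{eq:main} by simulated annealing with hit-and-run sampling in $O^*(n^{4.5})$ oracle calls. Badenbroek and de Klerk \cite{BdK} gave a detailed analysis of this method for temperature schedules of the kind proposed by Abernethy and Hazan \cite{AH}, and their main theorem bounds the number of calls by $O^*(n^{8.5}/p)$. Hit-and-run is now known to mix in $O^*(n^2)$ steps from a warm start in an isotropic body \cite{KookV,Zhang}. Even with walks of that length, $\sqrt n$ phases with $n$ walks each would cost $n^{3.5}$ calls. Lee, Sidford and Vempala \cite{LSV} reached $O^*(n^2)$ by computing separating hyperplanes from finite differences, and Vempala \cite{V26} proved that $\Omega(n^2/\log^2n)$ calls are necessary, already for $\varepsilon=\frac12$.

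This settles the exponent for very precise oracles: the method of \cite{LSV} needs the boundary of $K$ to be resolved up to a power of $\varepsilon r/(nR)$. When the membership test is itself a numerical computation, as for the copositive programs in \cite{BdK}, one would like to ask less of it.

\begin{definition}
A \emph{$\delta$-oracle} for $K$ is a measurable map $\R^n\to\{0,1\}$ that equals $1$ on $(1-\delta)K$ and $0$ outside $(1+\delta)K$. We write $\eta:=\delta/\varepsilon$.
\end{definition}

For coarse oracles, the best bound we know of still comes from simulated annealing. Belloni, Liang, Narayanan and Rakhlin \cite{BLNR} showed that it finds an $O(\varepsilon)$-minimizer of a function within $\varepsilon/n$ of a convex one in $O^*(n^{4.5})$ evaluations. Li and Zhang \cite{LZ} lowered this to $O^*(n^3)$ with quantum queries. Risteski and Li \cite{RL} proved that, at high accuracy, errors much larger than $\varepsilon/n$ cannot be tolerated.

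We prove the following for $\eta$ at most $1/n$ divided by a polylogarithmic factor.
\begin{itemize}
\item An $\varepsilon$-solution can be found with $O^*(n^2+n^3\eta^{2/3})\le O^*(n^{7/3})$ calls to a $\delta$-oracle (Theorem \ref{thm:main}). In particular, the optimal count $O^*(n^2)$ persists up to $\delta=\varepsilon/n^{3/2}$. The computation between calls is not polynomially bounded.
\item An explicit annealing algorithm finds an $\varepsilon$-solution in polynomial time with $O^*(n^3)$ calls (Theorem \ref{thm:anneal}).
\end{itemize}
Both bounds carry over to approximately convex functions (Corollary \ref{cor:approx}), at an error level that is smaller than the one in \cite{BLNR} by a polylogarithmic factor. They also cover the setting of \cite{BdK}, where a uniform sample is given instead of the center of an inner ball: with probability $1-p$, the ball of radius $rp/n$ around the sample lies in $K$. For exact oracles we do not improve on \cite{LSV}.

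\subsection{Algorithm Statement}
Scale so that $r=1$, and write $\|\cdot\|_K$ for the gauge of $K$. Following Renegar \cite{Ren}, we replace \eqref{eq:main} by the unconstrained minimization of $f(x):=\|x-c\|_K$ over $c^\perp$. From here on, $n$ denotes the dimension of $c^\perp$, which we identify with $\R^n$. The function $f$ is convex and $1$-Lipschitz, with $f(0)\le1$ and $f(x)\ge\max\{1,|x|\}/R$. So its minimum $f^*\ge1/R$ is attained in $RB$, and the value of \eqref{eq:main} is $-1/f^*$. For a large absolute constant $C_0$, put
\[
L=\lceil C_0\ln(nR/\varepsilon)\rceil,\qquad \lambda=\frac1{nL^5},\qquad D=nL^4,\qquad \alpha=\frac1{nL},\qquad \rho_0=\frac{\varepsilon}{4R}.
\]
Our standing assumption is
\begin{equation}\label{eq:eta}
\eta\le\frac1{nL^6}.
\end{equation}
The proofs only use \eqref{eq:eta} up to a constant factor, so we may rescale $\varepsilon$ and $\delta$ by constants. By enlarging $\delta$ we may also assume $\eta\ge n^{-3/2}L^{-6}$. Bisection along the ray through $x-c$ then uses $O(L)$ calls and returns a value $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le2\delta f(x)$.

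We search with a Gaussian distribution $\mathcal N(m,SS^\top)$ in place of a Boltzmann distribution. Algorithm \ref{alg:model} chooses a temperature $T$ for this distribution, and rescales $f$ to a function whose values on typical samples are of order one.

\begin{algorithm}[ht]
\caption{The local model}\label{alg:model}
\begin{algorithmic}[1]
\Input $m\in\R^n$; an invertible matrix $S$. Write $h(z)=f(m+Sz)$ and $\tilde h(z)=\tilde f(m+Sz)$.
\State Draw $Z_1,\dots,Z_{L^2}\sim\mathcal N(0,I)$, and let $\tilde u$ be the $\lceil0.8L^2\rceil$-th smallest of the numbers $\tilde h(Z_i/2)-\tilde h(0)$
\State $T\gets2\max\{\tilde u,\varepsilon\tilde h(0)\}$
\State \Return the following function $\tilde F$. To compute $\tilde F(z)$, bisect the interval $[0,1+3|z|]$ down to length $\eta$, keeping the left half when the midpoint $s$ satisfies $\tilde h(z/s)\le\tilde h(0)+T(1-1/s)$, and output the right endpoint.
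\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:anneal} updates the mean and the covariance after every evaluation of the model.

\begin{algorithm}[ht]
\caption{Gaussian annealing}\label{alg:anneal}
\begin{algorithmic}[1]
\Input a $\delta$-oracle for $K$; the vector $c$; the radius $R$; the accuracy $\varepsilon$.
\State $m\gets0$, $S\gets RI$
\For{$k\in\{1,\dots,100D^2/\alpha\}$}
\State Record $m$ and $\tilde f(m)$, and obtain $\tilde F$ from Algorithm \ref{alg:model}
\State Draw $Z\sim\mathcal N(0,I)$, and set $\phi\gets\tilde F(Z)$, $\beta\gets\alpha\lambda\phi/2$, $A\gets(I+\beta ZZ^\top)/(1+\beta)$
\State $m\gets m-\alpha\phi SZ$, and then $S\gets SA^{-1/2}$
\EndFor
\State \Return $(\hat x-c)/((1+\varepsilon)\tilde f(\hat x))$, where $\hat x$ is the recorded point with the least value of $\tilde f$ \label{line:return}
\end{algorithmic}
\end{algorithm}

This update has the form of a natural evolution strategy \cite{NES}. Its analysis adapts the online Newton method of Lattimore and Gy\"orgy \cite{LG} for unbiased noise, whose regret bound also contains a cubic term and which builds on the surrogate of Bubeck, Lee and Eldan \cite{BLE}. The local model is what lets that argument handle systematic errors and depend only polylogarithmically on $R/\varepsilon$.

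\subsection{Outline of this paper}
Section \ref{sec:prelim} collects facts on Gaussian measures and mutual information. Section \ref{sec:descent} proves the properties of the local model on which both results rest, and Section \ref{sec:rate} analyzes Algorithm \ref{alg:anneal}. Section \ref{sec:subcubic} proves the subcubic bound. Appendix \ref{app:lower} shows that \eqref{eq:eta} is necessary up to logarithmic factors.

\section{Preliminaries on probability distributions}\label{sec:prelim}
Throughout, $Z$ denotes a standard Gaussian vector. A quantity is \emph{negligible} if it is $e^{-\Omega(L^2)}$, and a statement holds \emph{almost always} if it fails with negligible probability. Since $C_0$ is large, a negligible quantity stays negligible when multiplied by $e^{O(L)}$. In particular, changing a random variable with second moment $e^{O(L)}$ to another such variable on an event of negligible probability changes its mean by a negligible amount. We do this without further comment.

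\begin{lemma}\label{lem:gauge}
Let $Q\subseteq\R^n$ be closed and convex with $\Prob\{Z\in Q\}\ge\frac34$. Then $\|y\|_Q\le\frac32|y|$ for all $y$, and $\Prob\{\|Z\|_Q>1+\frac32t\}\le e^{-t^2/2}$ for $t\ge0$.
\end{lemma}
\begin{proof}
Every halfspace of Gaussian measure at least $\frac34$ contains $\frac23B$, hence so does $Q$. The gauge is therefore $\frac32$-Lipschitz with median at most $1$, and Gaussian concentration applies.
\end{proof}

We write $\MI(X;V)$ for mutual information, the relative entropy of the joint law of $X$ and $V$ with respect to the product of their marginals.

\begin{lemma}\label{lem:DV}
Let $\mu$ have relative entropy $d$ with respect to $\nu$. Then $d\ge\frac12\nu(A)-\mu(A)$ for every event $A$. If $|\varphi|\le b$ and $\E_\nu\varphi=0$, then $|\E_\mu\varphi|\le2\sqrt{d\,\E_\nu\varphi^2}+2bd$.
\end{lemma}
\begin{proof}
Use the Donsker--Varadhan inequality $\E_\mu\psi\le d+\ln\E_\nu e^\psi$. The choice $\psi=-1_A$ gives the first claim. For $0<s\le1/b$, the choice $\psi=\pm s\varphi$ gives $s|\E_\mu\varphi|\le d+s^2\E_\nu\varphi^2$, and we optimize over $s$.
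\end{proof}

\begin{lemma}[\cite{GSV,PV}]\label{lem:immse}
Let $X\in\R^n$ have finite support and let $V=X+\Sigma^{1/2}Z$, with $Z$ independent of $X$ and $\Sigma\succ0$. As a function of $\Sigma^{-1}$, the information $\MI(X;V)$ is differentiable with gradient $\frac12\E\Cov(X\mid V)$. In particular, $\MI(X;V)\le\frac12\tr(\Sigma^{-1}\Cov X)$.
\end{lemma}

\section{Descent Conditions}\label{sec:descent}
Call $x$ \emph{good} if $f(x)\le(1+\varepsilon)f^*$, and a \emph{target} if $f(x)\le(1+\varepsilon/2)f^*$. Every point within distance $2\rho_0$ of a minimizer is a target.

The point in line \ref{line:return} of Algorithm \ref{alg:anneal} always has gauge at most $1/((1+\varepsilon)(1-2\delta))\le1-\varepsilon/2$, so it is feasible. If some recorded point is good, its objective value is at most $-1/((1+\varepsilon)^2(1+2\delta)f^*)$, so it is a $3\varepsilon$-solution. Hence it suffices to record a good point with probability $\frac23$. The best of $O(\ln(2/p))$ independent runs then succeeds with probability $1-p$.

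In the notation of Algorithm \ref{alg:model}, define
\[
Q=\{z:h(z)\le h(0)+T\},\qquad E=\{(z,t):h(z)+Tt\le h(0)+T\},\qquad F(z)=\|(z,1)\|_E.
\]
We also call $z$ a target if $m+Sz$ is one. The function $F$ is convex. Since $\|(y,0)\|_E=\|y\|_Q$, and $(z,t)\in E$ with $t\ge0$ implies $z\in Q$, we have
\begin{equation}\label{eq:F}
F(0)=1,\qquad\|z\|_Q\le F(z),\qquad F(z+y)\le F(z)+\|y\|_Q,\qquad\ip{\nabla F(z)}{y}\le\|y\|_Q.
\end{equation}
Here $\nabla F$ denotes a subgradient.

\begin{lemma}\label{lem:model}
The following statements hold almost always.
\begin{enumerate}[(i)]
\item $\|y\|_Q\le3|y|$ and $\Prob\{\|Z\|_Q>2+3t\}\le e^{-t^2/2}$. So $F$ is $3$-Lipschitz and $\E\|Z\|_Q\le6$.
\item Every target lies in $Q$.
\item $|\tilde F(z)-F(z)|=O(\eta)(1+F(z))$ for all $z$.
\item Either $T\le3\varepsilon h(0)$, or $\Prob\{F(Z)>\frac43\}\ge\frac18$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ be defined like $\tilde u$, with $h$ in place of $\tilde h$, and let $T_0=\max\{u,\varepsilon h(0)\}$. Then $|\tilde u-u|\le2\delta(u+2h(0))\le6\eta T_0$, so $T_0\le T\le3T_0$. As $T\ge\varepsilon h(0)$, this gives (ii). By the Dvoretzky--Kiefer--Wolfowitz inequality, almost always
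\[
\Prob\{h(Z/2)-h(0)\le u\}\ge\tfrac34,\qquad\Prob\{h(Z/2)-h(0)\ge u\}\ge\tfrac18.
\]
The first inequality and Lemma \ref{lem:gauge}, applied to $2Q$, give (i). If $T>3\varepsilon h(0)$, then $u=T_0\ge T/3$. Now $F(y)\le\frac43$ implies $h(3y/4)\le h(0)+T/4$, and so $h(y/2)\le h(0)+T/6<h(0)+u$. This gives (iv).

For (iii), the function $\varphi(v)=h(vz)-h(0)-T(1-v)$ is convex, with $\varphi(0)=-T$ and $\varphi(1/F(z))=0$. So $\varphi(v)$ has the sign of $vF(z)-1$, and $|\varphi(v)|\ge T|vF(z)-1|$. The bisection tests the sign of $\varphi(1/s)$. If the test passes, or if $\varphi(1/s)\le0$, then $h(z/s)\le2(h(0)+T)$. A wrong answer therefore requires $|\varphi(1/s)|\le6\delta(h(0)+T)\le12\eta T$, and hence $|F(z)/s-1|\le12\eta$. The initial interval contains $F(z)$ by (i), and (iii) follows.
\end{proof}

Statements about $F$ will always refer to the event in Lemma \ref{lem:model}. Building the model costs $O^*(1)$ calls, and so does evaluating it at a point with $|z|\le e^L$. A run that needs any other point is abandoned, which has negligible probability. Let $G(x)=\E F(x+Z)$, and put
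\[
g=\nabla G(0)=\E[F(Z)Z],\qquad H=\nabla^2G(0)=\E[F(Z)(ZZ^\top-I)]\succeq0,\qquad\tau=\tr H.
\]
The next theorem is our version of the surrogate inequalities in \cite{BLE,LG}.

\begin{theorem}\label{thm:descent}
If $|z|\le D$, then up to a negligible error
\begin{equation}\label{eq:lower}
G(\lambda z)-G(0)\ge\lambda\ip gz+\tfrac14\lambda^2z^\top Hz.
\end{equation}
If $m$ is not good and $z$ is a target, then
\begin{equation}\label{eq:upper}
G(\lambda z)-G(0)\le\lambda\left(3\tau-\tfrac1{50}\right).
\end{equation}
\end{theorem}
\begin{proof}
Let $x=\lambda z$, so $|x|\le1/L$. The second derivative of $F$ in direction $x$ is a nonnegative measure. Let $\mu$ be its product with the Gaussian density. For all real $s$,
\[
\int e^{s\ip xy-s^2|x|^2/2}\,d\mu(y)=x^\top\nabla^2G(sx)x\le3,
\]
because $F$ is $3$-Lipschitz. Taking $s=-L^2/2$ shows that $\mu\{y:\ip xy<-\frac12\}\le3e^{-L^2/8}$. Off this set, the integrand is at least $\frac12$ for $s\in[0,1]$. Thus $x^\top\nabla^2G(sx)x\ge\frac12x^\top Hx-3e^{-L^2/8}$ on $[0,1]$, and Taylor's theorem gives \eqref{eq:lower}.

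For \eqref{eq:upper}, let $\chi(s)=\E F(sZ)$. This function is convex and nondecreasing on $[0,\infty)$, with $\chi(0)=1$ and $s\chi'(s)=\E[F(sZ)(|Z|^2-n)]$. Hence $\tau=\chi'(1)\ge\E F(Z)-1$. By \eqref{eq:F} and the Cauchy--Schwarz inequality, $\chi'(s)\le\tau+O((s-1)\sqrt n)$ for $s\ge1$.

Let $\gamma=\min\{1,(h(0)-h(z))/T\}$. We claim that $\tau+2\gamma\ge\frac1{24}$, and may assume $\gamma<1$. The hypotheses give $h(0)-h(z)\ge\frac12(h(0)-f^*)\ge\frac14\varepsilon h(0)$. In the first case of Lemma \ref{lem:model}(iv) we get $\gamma\ge\frac1{12}$. In the second case, note that $t\le1+2\gamma$ on $E$, so $F\ge1-2\gamma$ everywhere. Then $\tau\ge\E F(Z)-1\ge\frac1{24}-2\gamma$, which proves the claim.

Since $(z,1+\gamma)\in E$, we have $F(z/(1+\gamma))\le1/(1+\gamma)$. With $b=\lambda(1+\gamma)$, write $Z+\lambda z$ as a convex combination of $Z/(1-b)$ and $z/(1+\gamma)$. This gives
\begin{align*}
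G(\lambda z)&\le(1-b)\chi\Big(\frac1{1-b}\Big)+\lambda\le(1-b)\chi(1)+b\,\chi'\Big(\frac1{1-b}\Big)+\lambda\\
&\le G(0)+\lambda\big(2\tau-\gamma+O(\lambda\sqrt n)\big),
\end{align*}
where we used $\chi(1)=G(0)\ge1$. Substituting $\gamma\ge\frac1{48}-\frac\tau2$ proves \eqref{eq:upper}.
\end{proof}

\section{Rate of convergence proof for Algorithm \ref{alg:anneal}}\label{sec:rate}
Theorem \ref{thm:descent} shows that a step moves the search distribution towards every target, apart from a term proportional to $\tau$. That term is offset by the decrease of $\ln|\det S|$.

\begin{theorem}\label{thm:anneal}
Assume \eqref{eq:eta}. With probability at least $1-p$, the best of $O(\ln(2/p))$ runs of Algorithm \ref{alg:anneal} is a $3\varepsilon$-solution. The runs use $O^*(n^3)$ calls to the $\delta$-oracle and $O^*(n^5)$ arithmetic operations.
\end{theorem}
\begin{proof}
A run has $100n^3L^9$ iterations. Each takes $O^*(1)$ calls and $O^*(n^2)$ operations, because $A^{-1/2}$ is a multiple of $I$ plus a matrix of rank one.

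Fix a minimizer $x^*$. For each of the $2n$ targets $x=x^*\pm\rho_0e_i$, let
\[
z=S^{-1}(x-m),\qquad\Psi=|z|^2+\frac{24}\lambda\ln|\det(S/R)|.
\]
Initially $\Psi\le4$. Let $\bar z$ be the largest of the $2n$ norms $|z|$. Then $|S^{-1}e_i|\le\bar z/\rho_0$, so by Hadamard's inequality the second term of $\Psi$ is at least $-24n^2L^5\ln(R\bar z/\rho_0)$. Consequently,
\begin{equation}\label{eq:Psi}
\text{if $\bar z\le D$, every $\Psi$ is at least $-\tfrac14D^2$;}\qquad\text{if $\bar z>D$, some $\Psi$ is at least $\tfrac34D^2$.}
\end{equation}
Stop the analysis as soon as a good point is recorded, $\bar z>D$, or Lemma \ref{lem:model} fails. The last of these has negligible probability.

Before stopping, an iteration replaces $z$ by $A^{1/2}y$, where $y=z+\alpha\phi Z$. Since $\beta\ge0$,
\[
y^\top Ay\le(1-\beta+\beta^2)|y|^2+\beta\ip Zy^2,\qquad\ln\det A\ge\beta(|Z|^2-n)-\tfrac12\beta^2|Z|^4.
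\]
So $\Psi$ increases by at most $\Xi=2\alpha\phi P+\mathcal R$, where
\begin{align*}
P&=\ip Zz+\tfrac\lambda4\big(\ip Zz^2-|z|^2\big)-3(|Z|^2-n),\\
\mathcal R&=\alpha^2\phi^2|Z|^2+\beta(|Z|^2-1)\big(2\alpha\phi\ip Zz+\alpha^2\phi^2|Z|^2\big)+\beta^2|y|^2+6\beta^2|Z|^4/\lambda.
\end{align*}
Take expectations over $Z$ only. By Lemma \ref{lem:model}, every fixed moment of $\phi$ is $O(1)$, and $\E(\phi-F(Z))^2=O(\eta^2)$. Using $|z|\le D$ and $\lambda D\le1$, we find $\E P^4=O(D^4)$ and $\E\mathcal R^2=O(\alpha^4n^2)$. By Theorem \ref{thm:descent}, up to a negligible error,
\[
\E[F(Z)P]=\ip gz+\tfrac\lambda4z^\top Hz-3\tau\le-\tfrac1{50}.
\]
As $\eta D+\alpha n=O(1/L)$, it follows that $\E\Xi\le-\alpha/50$ and $\E\Xi^2=O(\alpha^2D^2)$.

The centered increments of the stopped process form a martingale of total variance $O(\alpha D^4)$. By Kolmogorov's inequality and a union bound, all $2n$ martingales stay below $D^2/2$ with probability $1-O(n\alpha)=1-O(1/L)$. On this event, $\Psi\le4+D^2/2-k\alpha/50$ after $k$ iterations. By \eqref{eq:Psi}, the process cannot stop because of $\bar z>D$, and it cannot last $100D^2/\alpha$ iterations. So a good point is recorded with probability at least $\frac23$.
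\end{proof}

\section{A Subcubic Bound on the Number of Oracle Calls}\label{sec:subcubic}
Algorithm \ref{alg:anneal} remembers only an ellipsoid. To use the oracle's answers more efficiently, we draw the instance from a known prior with finite support and keep the whole posterior. The minimax theorem will remove the prior at the end. This approach, with mutual information as the measure of progress, comes from the study of bandit problems \cite{RVR,BDKP,BE}. The new ingredients are a potential that weighs information by its spatial scale, and two experiments of which one always decreases it quickly. Put
\[
M=\max\{1,\sqrt n\,\eta^{1/3}\},\qquad N=\lceil nM^2L^3\rceil,\qquad\text{so that}\quad\eta\le M^3n^{-3/2},\quad M\le n^{1/6}.
\]
The potential will start at $O^*(n)$, and each unit of decrease will cost $O^*(N)$ calls.

\subsection{The Potential}
To each instance assign a point $x^*$ of the grid $(\rho_0/\sqrt n)\mathbb Z^n$ within distance $\rho_0$ of a minimizer. Its entropy satisfies $\mathsf H(x^*)\le nL$. Let $X=x^*+U$, where $U$ is uniform on $\{\pm\rho_0e_i\}$ and independent of everything else. Then $X$ is a target, and $|X|\le2R$. All distributions below are conditional on the history so far. Let $m$ and $C\succeq(\rho_0^2/n)I$ be the mean and covariance of $X$.

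Let $W$ be an independent standard Brownian motion in $\R^n$, and let $J=5L$ and $\sigma=e^{-L}$. For $\Sigma\succ0$ and $0\le j\le J$, put $V_j=X+\Sigma^{1/2}W(4^j)$. Also put $V_{-1}=X$, and let $V_{J+1}$ be constant. Define
\[
\Phi=\mathsf H(x^*)+\min_{\Sigma\succ0}\Big\{\sum_{j=0}^J2^j\,\MI(X;V_j)+L^4\big(\sigma^2\tr\Sigma^{-1}+\ln\det(\Sigma/\sigma^2)\big)\Big\}.
\]
The last term is nonnegative, and it tends to infinity when an eigenvalue of $\Sigma$ tends to $0$ or $\infty$. So the minimum is attained, and from now on $\Sigma$ denotes a minimizer. Trying $R^2I$ and using Lemma \ref{lem:immse} shows that $0\le\Phi=O(nL^5)$. With $C_j=\E\Cov(X\mid V_j)$, the same lemma gives the optimality condition
\begin{equation}\label{eq:foc}
\Sigma=\sigma^2I+L^{-4}\sum_{j=0}^J2^{-j-1}C_j.
\end{equation}
Since $C_j\preceq C$ and $2\sigma^2I\preceq C\preceq2^J\sigma^2I$, it follows that
\begin{equation}\label{eq:sandwich}
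\Sigma\preceq C,\qquad C_j\preceq2^{j+1}L^4\Sigma\quad(0\le j\le J+1).
\end{equation}

Let $Y$ be the outcome of an experiment, including its random draws. Then $Y,x^*,X,V_0,\dots,V_J$ is a Markov chain. Hence $\MI(X;V_j\mid Y)=\MI(X;V_j)-\MI(Y;V_j)$ and $\MI(Y;x^*)\ge\MI(Y;X)$. Using the old $\Sigma$ for the new posterior shows that the expected decrease of $\Phi$ is at least
\begin{equation}\label{eq:gain}
\Gamma:=\sum_{j=-1}^J2^j\,\MI(Y;V_j).
\end{equation}

Call the posterior \emph{regular} if $|C^{-1/2}(x^*-m)|\le L\sqrt n$ on its support, and $m$ is good with probability at most $\frac1{1000}$. In the next two subsections the posterior is regular. Both experiments begin by running Algorithm \ref{alg:model} with this $m$ and with $S=(C/\kappa)^{1/2}$, where $\kappa=12/\lambda$. We express $\Sigma$, $C_j$ and $V_j$ in the coordinates $S^{-1}(x-m)$, and write $z$ for $X$ in these coordinates. Then
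\begin{equation}\label{eq:normal}
\E z=0,\qquad\Cov z=\kappa I,\qquad|z|\le(L+1)\sqrt{n\kappa}\le D,\qquad\Sigma\preceq\kappa I,
\end{equation}
and the first term of \eqref{eq:foc} becomes $\sigma^2S^{-2}\preceq\frac12I$. We write $|a|_\Sigma=(a^\top\Sigma a)^{1/2}$, and we let $(z',V_0',V_1',\dots)$ be a copy of $(z,V_0,V_1,\dots)$ that is independent of the instance and the experiment.

\subsection{The Cutting Experiment}
This experiment looks for a point where $F$ is steep in the norm $|\cdot|_\Sigma$. If it finds one, it computes a cutting plane. Its last step uses the observation from \cite{LSV} that a convex function is nearly affine around a random point. Put
\[
M_1=ML^{12},\qquad\rho_1=M^2/n,\qquad\theta=\rho_1/\sqrt\kappa,\qquad\rho=M^2/\sqrt n,\qquad\zeta=L^5\rho^2+L^3\eta,
\]
and note that $\rho_1,\rho\le1$ and $\theta M_1\ge L^3\eta$. All samples below are fresh standard Gaussian vectors.

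\begin{enumerate}
\item Draw $Z$. Call $y$ a \emph{descent vector} if $\tilde F(Z+\theta\Sigma^{1/2}y)\le\tilde F(Z)-2\theta M_1$. Test $L^2$ samples, and quit unless at least a fifth of them are descent vectors.
\item Draw $N$ samples, and let $\bar y$ be the sum of the descent vectors among them, divided by $N$. Quit unless there are at least $N/10$ of these and $|\bar y|\le2$. Put $w_0=-\Sigma^{1/2}\bar y$ and $w=L^2w_0/\tilde F(w_0)$.
\item Draw $Z_0$ and put $y_0=w+Z_0$. Quit unless $\tilde F(y_0+L\rho u)+\tilde F(y_0-L\rho u)-2\tilde F(y_0)\le\zeta$ for each of $L^2$ samples $u$.
\item Let $q(u)=(\tilde F(y_0+\rho u)-\tilde F(y_0))/\rho$. Fit a linear function $\ip{g_0}{\cdot}$ to $q$ by least squares on $N$ samples. With $N$ further samples $u_k$, form
\[
\hat g=g_0+\frac1N\sum_{k=1}^N\big(q(u_k)-\ip{g_0}{u_k}\big)u_k,
\]
and return $a=\hat g/|\hat g|_\Sigma$ (quit if $\hat g=0$).
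\end{enumerate}
Let $\pi$ be the probability of passing Step 1, over the instance and the random draws. The expected number of calls is $O^*(1+\pi N)$.

\begin{lemma}\label{lem:cut}
Up to a negligible error, a vector $a$ is returned with probability at least $\frac34\pi$. Almost always, a returned vector satisfies $|a|\le1$ and $\ip az\le1$.
\end{lemma}
\begin{proof}
We ignore events of negligible probability. We have $F(Z)\le L$, so the errors of $\tilde F$ that matter in Step 1 are $O(\eta L)$, which is much less than $\theta M_1$. By convexity, every descent vector satisfies $\ip{\nabla F(Z)}{\Sigma^{1/2}y}\le-M_1$.

If Step 1 is passed, the descent vectors have Gaussian measure at least $\frac18$. Moreover, $|\E\bar y|\le1$ and $\E|\bar y-\E\bar y|^2\le n/N$. So Step 2 quits with conditional probability $O(1/L)$. If it does not, then $\|w_0\|_Q\ge\ip{\nabla F(Z)}{w_0}\ge M_1/10$. As $\|w_0\|_Q\le F(w_0)\le1+\|w_0\|_Q$, we obtain
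\begin{equation}\label{eq:w}
\tfrac12L^2\le\|w\|_Q\le2L^2,\qquad|\Sigma^{-1/2}w|\le40L^2/M_1.
\end{equation}
The values of $F$ in Steps 3 and 4 are thus $O(L^2)$, and are measured with error $O(\eta L^2)$.

The function $\mathcal D(v)=F(y_0+v)+F(y_0-v)-2F(y_0)$ is convex and nonnegative. Averaging over $Z_0$ and $u$, and using \eqref{eq:F},
\[
\E\mathcal D(L\rho u)=2\,\E\big[F(w+\sqrt{1+L^2\rho^2}\,Z_0)-F(w+Z_0)\big]\le6L^2\rho^2.
\]
By Markov's inequality, Step 3 quits with conditional probability $O(1/L)$. If it does not, the convex set $\{u:\mathcal D(L\rho u)\le2\zeta\}$ has Gaussian measure at least $\frac34$. By Lemma \ref{lem:gauge}, a fresh sample $u$ almost always satisfies $\mathcal D(\rho u)\le2\zeta$. Since $0\le F(y_0+v)-F(y_0)-\ip{\nabla F(y_0)}v\le\mathcal D(v)$, this gives
\[
|q(u)-\ip{\nabla F(y_0)}u|\le3\zeta/\rho.
\]
The $N\times n$ Gaussian design matrix has least singular value at least $\sqrt N/2$, so $|g_0-\nabla F(y_0)|\le6\zeta/\rho$.

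Condition on everything except the last batch of samples. The mean of $\hat g$ is $\E[q(u)u]$. By Gaussian integration by parts, it is within distance $O(\eta L^2/\rho)$ of $\bar g=\E\nabla F(y_0+\rho u)$. Along a fixed unit vector, each summand in $\hat g$ is almost always $O(L^2\zeta/\rho)$. Truncation and Hoeffding's inequality show that, for each fixed $v$, almost always
\begin{equation}\label{eq:err}
|\ip{\hat g-\bar g}v|\le O\Big(\frac{\eta L^2}\rho+\frac{L^3\zeta}{\rho\sqrt N}\Big)|v|\le\frac{L^7M}n|v|.
\end{equation}
Here we used $\eta/\rho\le M/n$ and $\rho/\sqrt N\le L^{-3/2}M/n$.

We apply \eqref{eq:err} to $z$, to $w$ and to the coordinate vectors. Since $z\in Q$, we have $\ip{\bar g}z\le1$ by \eqref{eq:F}, so $\ip{\hat g}z\le1+L^{11}M$. Next,
\[
\ip{\nabla F(w+v)}w\ge F(w+v)-F(v)\ge\|w\|_Q-\|{-v}\|_Q-\|v\|_Q-1.
\]
Taking $v=Z_0+\rho u$ and averaging over $u$ gives $\ip{\bar g}w\ge L^2/4$. By \eqref{eq:normal} and \eqref{eq:w} we have $|w|\le40L^2\sqrt\kappa/M_1$, so $\ip{\hat g}w\ge L^2/5$. Hence $|\hat g|_\Sigma\ge M_1/200\ge1+L^{11}M$. Finally, $|\hat g|\le3+L^7M$. Both claims about $a$ follow.
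\end{proof}

The posterior need not be logconcave, so a cut may remove very little of its mass. The optimality condition \eqref{eq:foc} forces such mass to be far away, where the potential gives it a large weight.

\begin{lemma}\label{lem:cutgain}
If $\pi\ge1/n$, the cutting experiment has $\Gamma\ge\pi$.
\end{lemma}
\begin{proof}
Fix $a$ with $|a|_\Sigma=1$ and $|a|\le1$, and let $\xi=\ip a{z'}$. Then $\ip a{V_j'}=\xi+2^j\omega$, with $\omega$ standard normal and independent of $\xi$. Estimate $\xi$ by $\ip a{V_j'}$ if this exceeds $L2^j$ in absolute value, and by $0$ otherwise. Suppose $|\omega|\le L/2$. The error equals $|\xi|$ if $|\xi|\le L2^{j-1}$, and it is at most $3L2^{j-1}$ in any case. Therefore $a^\top C_ja\le5L2^j\,\E|\xi|$ up to a negligible term.

By \eqref{eq:foc}, $\sum_j2^{-j-1}a^\top C_ja\ge L^4/2$, so $\E|\xi|\ge L^2/30$. As $\E\xi=0$ and $|\xi|\le D\le2^J$,
\[
\frac{L^2}{60}\le\E\max\{\xi,0\}\le2L+2L\sum_{j=0}^J2^j\,\Prob\{\xi>L2^{j+1}\}.
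\]
The last sum is therefore at least $8$.

Let $A_j$ be the event that a vector $a$ with $|a|\le1$ is returned and $\ip a{V_j}>L2^j$. Under the joint law of $(Y,V_j)$ it has negligible probability, by Lemma \ref{lem:cut}. Under the product $\nu_j$ of the marginals, the bound above and $\Prob\{\omega\ge0\}=\frac12$ give $\sum_j2^j\nu_j(A_j)\ge4\cdot\frac34\pi$, up to a negligible error. The first part of Lemma \ref{lem:DV} completes the proof.
\end{proof}

If Step 1 is rarely passed, then $F$ is flat on average.

\begin{lemma}\label{lem:flat}
If $\pi<1/n$, then $\E|\nabla F(Z)|_\Sigma^2=O^*(M^2)$, where the expectation includes the instance and the model.
\end{lemma}
\begin{proof}
Given $Z$, the difference $F(Z+\theta\Sigma^{1/2}y)-F(Z)$ is the sum of a centered normal variable with standard deviation $\theta|\nabla F(Z)|_\Sigma$ and a nonnegative remainder. Since $\theta^2\Sigma\preceq\rho_1^2I$, the remainder has mean at most $b(Z):=\E_uF(Z+\rho_1u)-F(Z)$. Suppose that
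\begin{equation}\label{eq:steep}
|\nabla F(Z)|_\Sigma\ge12M_1+32\,b(Z)/\theta.
\end{equation}
The normal variable is below $-\frac14$ of its standard deviation with probability at least $0.4$. The remainder exceeds $8b(Z)$ with probability at most $\frac18$. So the difference is at most $-3\theta M_1$ with probability at least $\frac14$, and Step 1 is almost always passed. Thus \eqref{eq:steep} has probability $O(1/n)$. As $|\nabla F|_\Sigma^2\le9\kappa=O^*(n)$, it remains to show that $\E b(Z)^2/\theta^2=O^*(M^2)$.

By \eqref{eq:F}, $\E b(Z)=\E[F(\sqrt{1+\rho_1^2}\,Z)-F(Z)]\le3\rho_1^2$. Let $Z_1=Z+\rho_1u$. Then $u=\rho_1Z_1/(1+\rho_1^2)+u'$, where $u'$ is Gaussian with covariance at most $I$ and independent of $Z_1$. So
\[
F(Z_1)-F(Z)\le\rho_1\ip{\nabla F(Z_1)}u\le\rho_1^2\|Z_1\|_Q+\rho_1|\ip{\nabla F(Z_1)}{u'}|.
\]
The right side is subgaussian at scale $O(\rho_1)$, and by Jensen's inequality so is $b(Z)\ge0$. Hence $b(Z)\le\rho_1L$ almost always, and $\E b(Z)^2/\theta^2=O(\rho_1^3L/\theta^2)=O(\rho_1\kappa L)=O^*(M^2)$.
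\end{proof}

\subsection{The Smoothing Experiment}
Let $P_0$ be the orthogonal projection onto the eigenspaces of $\Sigma$ with eigenvalues at most $1$. For $i\ge1$, let $P_i$ correspond to the eigenvalues in $(2^{i-1},2^i]$. Only the $O(L)$ indices with $2^i\le2\kappa$ occur. Let $P_{\le i}=P_0+\dots+P_i$, with $P_{\le-1}=0$. The experiment draws $Z$, obtains $Z^{(i)}$ from it by resampling the component $P_iZ$, and measures
\[
d_i=\tilde F(Z)-\tilde F(Z^{(i)})
\]
for every $i$. This takes $O^*(1)$ calls.

\begin{lemma}\label{lem:smooth}
If $\pi<1/n$, the smoothing experiment has $1/\Gamma=O^*(N)$.
\end{lemma}
\begin{proof}
Let $\Lambda(x)=\exp(\ip Zx-|x|^2/2)$ and $\tilde G(x)=\E\tilde F(x+Z)$. For $|v|\le D$, define
\[
\psi(Y,v)=\sum_id_i\,\Lambda(\lambda P_{\le i}v).
\]
We first show that $\psi$ distinguishes $z$ from $z'$. Given the instance and the model, the $i$-th term has mean $\tilde G(\lambda P_{\le i}v)-\tilde G(\lambda P_{\le i-1}v)$, because $\Lambda$ factors over the components of $Z$. So $\psi(Y,v)$ has mean $G(\lambda v)-G(0)+O(\eta)$. By \eqref{eq:lower} and \eqref{eq:normal}, the average of $G(\lambda z')-G(0)$ is at least $\frac14\lambda^2\kappa\tau=3\lambda\tau$, up to a negligible error. For the true point $z$ we have \eqref{eq:upper} if $m$ is not good, and $G(\lambda z)-G(0)\le\lambda\|z\|_Q\le\lambda$ in any case. By regularity and \eqref{eq:eta},
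\begin{equation}\label{eq:adv}
\E\psi(Y,z')-\E\psi(Y,z)\ge\lambda/100.
\end{equation}
Now clip each $d_i$ to $[-L,L]$, and clip $\ip Zx$ to $[-1,1]$ in the definition of $\Lambda$. As $\lambda D=1/L$, the effect is negligible, and \eqref{eq:adv} still holds. After clipping, $|\psi|=O(L^2)$ and $|\Lambda(x)-\Lambda(x')|\le e\,(|\ip Z{x-x'}|+|x-x'|)$.

Next we bound the fluctuations of $\psi$ at each scale. For $i\ge1$, the Gaussian Poincar\'e inequality and Lemma \ref{lem:flat} give
\[
2^i\,\E d_i^2=O\big(2^i\,\E|P_i\nabla F(Z)|^2+2^i\eta^2\big)=O^*(M^2).
\]
For $i=0$ the same bound holds because $F$ is $3$-Lipschitz. By \eqref{eq:sandwich}, $P_{\le i}C_jP_{\le i}\preceq2^{i+j+1}L^4I$. Comparing two conditionally independent copies of $z'$ given $V_j'$, we get, for $0\le j\le J+1$,
\[
s_j:=\E\Var\big(\psi(Y,z')\mid Y,V_j'\big)=O^*\Big(2^j\lambda^2\sum_i2^i\,\E\big[d_i^2(|Z|^2+n)\big]\Big)=O^*(2^j\lambda^2nM^2).
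\]

Finally, for fixed $y$ let $\psi_j(y,V_j)=\E[\psi(y,z)\mid V_j]$. For $-1\le j\le J$, consider the increment $\psi_j(Y,V_j)-\psi_{j+1}(Y,V_{j+1})$. The expectations of these increments add up to $\E\psi(Y,z)-\E\psi(Y,z')$. Under the product of the laws of $Y$ and $(V_j,V_{j+1})$, the increment has mean zero and variance at most $s_{j+1}$. The relative entropy of the joint law with respect to this product is $\MI(Y;V_j)\le2^{-j}\Gamma$. So Lemma \ref{lem:DV} and \eqref{eq:adv} give
\[
\lambda/100\le O^*\big(\lambda M\sqrt{n\Gamma}+\Gamma\big).
\]
Hence $1/\Gamma=O^*(nM^2+1/\lambda)=O^*(N)$.
\end{proof}

\subsection{The Complexity Bound}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:eta}. There is a randomized algorithm that, for every convex body $K$ with $rB\subseteq K\subseteq RB$ and every $\delta$-oracle for $K$, returns an $\varepsilon$-solution of \eqref{eq:main} with probability at least $1-p$. The number of oracle calls is
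\[
O^*\big(n^2+n^3\eta^{2/3}\big)\le O^*(n^{7/3}).
\]
\end{theorem}
\begin{proof}
First fix a prior with finite support. Consider a process that repeatedly applies the first applicable rule below and updates the posterior. Two of the rules use a referee who knows the instance.
\begin{enumerate}[(a)]
\item If the event $|C^{-1/2}(x^*-m)|>L\sqrt n$ has positive probability, the referee stops the process with a failure if it occurs.
\item If $m$ is good with probability more than $\frac1{1000}$, record $m$ and $\tilde f(m)$. The referee stops the process with a success if $m$ is good.
\item Otherwise the posterior is regular. Perform the cutting experiment if $\pi\ge1/n$, and the smoothing experiment if $\pi<1/n$.
\end{enumerate}
Set $\Phi=0$ after stopping. By \eqref{eq:gain}, no rule increases $\Phi$ in expectation. By Lemmas \ref{lem:cutgain} and \ref{lem:smooth}, the expected cost of (c) is $O^*(N)$ times the expected decrease of $\Phi$. Rule (b) is applied at most $1000$ times on average. Rule (a) is free and shrinks the finite support. So the process stops almost surely, after $O^*(nN)$ calls in expectation.

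To bound the probability of failure, consider $\Phi'=\ln\det(nC/\rho_0^2)\in[0,nL]$, again set to $0$ after stopping. By the law of total covariance and the concavity of $\ln\det$, no rule increases $\Phi'$ in expectation. Suppose the event in (a) has probability $\nu$. Markov's inequality gives $\nu\le L^{-2}$. If the process continues, the new covariance $C'$ satisfies $(1-\nu)C'\preceq C-C''$, where $C''$ is the contribution of the event to $\Cov x^*$. Since $\tr(C^{-1}C'')\ge\nu nL^2$,
\[
\ln\det C'\le\ln\det C-\nu nL^2-n\ln(1-\nu)\le\ln\det C-\tfrac12\nu nL^2.
\]
The total probability of failure is the expected sum of the numbers $\nu$, and is therefore at most $2/L$.

The referee can be dispensed with. Record the point $0$, and then run the process as if it were never stopped. Halt when ten times the bound on the expected number of calls is used up, or when no instance is consistent with the history. Return a point as in line \ref{line:return} of Algorithm \ref{alg:anneal}. This point lies in $(1-\varepsilon/2)K$ for every instance, and it is a $3\varepsilon$-solution with probability at least $\frac23$ under the prior.

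It remains to remove the prior. Answer queries outside $2RB$ with $0$, and round all other queries, as well as the output, to a fixed finite $\delta$-net of $2RB$. This turns a $\delta$-oracle into a $2\delta$-oracle, keeps the output feasible, and turns a $3\varepsilon$-solution into a $4\varepsilon$-solution. An instance now matters only through its answers on the net and its set of $4\varepsilon$-solutions in the net, so there are finitely many types of instances. There are also finitely many decision trees with the allowed depth and an output that is always feasible. We have shown that, against every distribution on the types, some mixture of these trees succeeds with probability $\frac23$. By the minimax theorem, a single mixture does so on every instance. Rescale $\varepsilon$, repeat $O(\ln(2/p))$ times, and keep the best output. The number of calls is $O^*(nN)=O^*(n^2M^2)$, as claimed.
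\end{proof}

\begin{corollary}\label{cor:approx}
Let $K$ have an exact membership oracle, let $\varphi:K\to[0,1]$ be convex, and let $\tilde\varphi$ be measurable with $|\tilde\varphi-\varphi|\le\delta$. If $\eta=\delta/\varepsilon$ satisfies \eqref{eq:eta}, then a point $x\in K$ with $\varphi(x)\le\inf_K\varphi+2\varepsilon$ can be found with probability $1-p$ from $O^*(n^2+n^3\eta^{2/3})$ oracle calls and values of $\tilde\varphi$. In polynomial time, $O^*(n^3)$ suffice.
\end{corollary}
\begin{proof}
Minimize $t$ over the closure of $\{(x,t):x\in K,\ \varphi(x)-2\le t\le1\}$. The concave function $t+2-\varphi(x)$ is at least $1$ at the origin. So replacing $\varphi$ by $\tilde\varphi$ in the membership test gives a $2\delta$-oracle. Theorems \ref{thm:anneal} and \ref{thm:main} return interior points, and an interior $\varepsilon$-solution has $\varphi(x)\le t+2\le\inf_K\varphi+2\varepsilon$.
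\end{proof}

\section{Conclusion}
An oracle error of order $\varepsilon/n^{3/2}$ does not raise the complexity of \eqref{eq:main} above $O^*(n^2)$. Errors within a polylogarithmic factor of the limit $\varepsilon/n$ raise it to at most $O^*(n^{7/3})$, and to at most $O^*(n^3)$ if polynomial running time is required. Two questions remain open. We do not know whether $O^*(n^2)$ calls suffice for $\eta$ between $n^{-3/2}$ and $1/n$. Nor do we know whether the bound of Theorem \ref{thm:main} can be attained in polynomial time. The logarithmic factors were not optimized, and we make no claim about practical performance.

\appendix
\section{The largest admissible oracle error}\label{app:lower}
The following construction hides a descent direction inside a narrow cone. The idea is taken from the lower bounds of Risteski and Li \cite{RL} and of Bubeck et al.\ \cite{BJLLS}.

\begin{theorem}
Let $\varepsilon\le\frac18$ and $0<\eta\le1$. Suppose an algorithm returns an $\varepsilon$-solution with probability $\frac23$, for all bodies in $\R^{n+1}$ with $R/r\le42/\sqrt\eta$ and all $\delta$-oracles. Then it makes at least $\frac13e^{n\eta/96}-1$ calls in the worst case.
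\end{theorem}
\begin{proof}
Let $s=\sqrt{\eta/48}$. For a unit vector $u\in\R^n$, put $\omega_u(y)=\max\{\ip ay:|a|\le1,\ \ip au\le s\}$, and let $K_u$ have the gauge
\[
\|(y,t)\|_{K_u}=\max\big\{t+\omega_u(y)-2s\ip uy,\ (1-6\varepsilon)t+2\omega_u(y),\ |t|/2,\ s|y|\big\}.
\]
One can take $r=\frac13$ and $R=2/s$. The objective is to maximize $t$. Define $K_0$ by replacing $\omega_u(y)$ with $|y|$ and deleting the term $2s\ip uy$.

Call $(y,t)$ \emph{typical} if $|\ip uy|\le s|y|$. At such a point $\omega_u(y)=|y|$, and the first entry of either maximum lies between $t$ and $t+\frac32|y|$. It can exceed the second entry only if $|y|<12\varepsilon t$. So the two gauges differ there by a relative amount of at most $24\varepsilon s^2=\delta/2$. Answering according to $K_0$ at typical points, and according to $K_u$ elsewhere, is therefore a $\delta$-oracle for $K_u$.

The point $(2\varepsilon u/s,1)$ has gauge $1-2\varepsilon$. Hence every $\varepsilon$-solution has $t>1$, and is not typical. Now run the algorithm on $K_0$, and choose $u$ uniformly at random. Each query, and the output, fails to be typical with probability at most $2e^{-ns^2/2}$. If all of them are typical, the run on $K_u$ is the same and fails. With $k$ calls we thus need $2(k+1)e^{-n\eta/96}\ge\frac23$.
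\end{proof}

\end{document}
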